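# A Phase Transition in Minimal Perturbation Topological Prediction under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimal perturbation topological prediction (MPTP) changes the unary potentials of a random field as little as possible, in an $L_p$ norm, so that the segmentation becomes connected and holefree. We ask for which $p$ it recovers the true shape. We consider a large image of $n$ pixels with independent Gaussian noise of level $\sigma$ and a constant 4-neighbor Potts weight $\eta$. The shape is connected and holefree, has boundary length $O(\sqrt n)$, and stays away from the image border. As $\sigma\to0$, there is a sharp threshold at $p\sim\kappa(\eta)/\sigma^2$, with $\kappa$ explicit. Below it, every optimal solution mislabels $O(\sqrt n)$ pixels with high probability. For finite $p$ above it, every optimal solution mislabels a positive fraction of the image. For $p=\infty$ and any fixed $\sigma>0$, every optimal solution mislabels at least $n^{9/10-o(1)}$ pixels, and nearly optimal solutions attain this exponent.

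## 1. Introduction

This work concerns the accuracy of image segmentation with topological constraints. Chen, Freedman and Lampert [5] impose such constraints by perturbing the unary potentials until ordinary energy minimization gives a result of the right topology. They choose the norm of the perturbation on computational grounds. They state that every finite $p$ leads to an NP-hard problem, and they build their TopoCut algorithm on $p=\infty$.

Their denoising experiments suggest that this choice also affects accuracy. Under strong uncorrelated noise, TopoCut attaches isolated outliers to the object, while an $L_1$-type method [16] does so less often. It is not clear from such experiments whether the effect disappears for weak noise, whether smoothing removes it, or where between $p=1$ and $p=\infty$ it begins.

We answer these questions for large images, under the noise model of Section 2. There are three contributions:

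1) we prove that for weak noise and $p$ below $\kappa(\eta)/\sigma^2$, MPTP makes $O(\sqrt n)$ errors, whereas an unconstrained graph cut makes order $n$ errors;

2) we prove that the constant $\kappa(\eta)$ is sharp as $\sigma\to0$, and that for any fixed noise level and smoothing weight, all sufficiently large finite $p$ give order $n$ errors;

3) for $p=\infty$ we determine the size of the minimal perturbation, and the exponent of the smallest error that a given perturbation budget allows.

### 1.1. Related Work

Connectivity constraints in random fields [5, 16, 19] and topological simplification [4] have mostly been studied as optimization problems. Variational methods [14] and the noise sensitivity of persistence [18] have been evaluated experimentally. In statistics, percolation has been used to detect connected anomalies [3], and maximum likelihood over large families of sets is known to overestimate their size [6]. We know of no earlier analysis of the error of MPTP.

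The closest results concern *greedy lattice animals*, which are connected sets of maximal weight in an independent field. If $\eta=0$ and holes are allowed, MPTP on a pure background image is such a problem. Dembo, Gandolfi and Kesten [8] show that the optimal animal passes from small to volume-filling when a limiting constant changes sign, and Hammond [10] describes its geometry. That constant has no known formula, although Martin's upper bound [15] suggests the right threshold when $\eta=0$. These results do not cover a planted shape or a constraint on holes. They also do not cover $\eta>0$, where the cost of a labeling is no longer a sum of independent pixel weights.

We borrow several tools. Lemma 1 is a form of Fujishige's theorem on lexicographically optimal bases [9]; see also [12]. Lemma 4 uses the coarse-graining of [7, 15]. The detours in Section 3.2 follow [2], and the merging of rectangles in Section 4.2 follows [1].

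## 2. Denoising with Topological Constraints

We begin with notation. Let $V=\{1,\dots,L\}^2$ and $n=L^2$. Distances are taken in the maximum norm. We identify a labeling $y$ with its foreground. Connectivity means 4-connectivity unless stated otherwise. A *hole* of $y$ is a finite 8-component of $\mathbb Z^2\setminus y$. Let $\mathcal T$ be the set of labelings with at most one component and no hole, which is the property $\mathrm{TP}_{1,0}$ of [5].

For $\eta\ge0$ the energy is
$$E(y;\mu)=\sum_{i\in y}\mu_i+\eta\,\#\{\text{4-neighbor edges of }V\text{ cut by }y\}.$$
We write $w(Z)=\sum_{i\in Z}w_i$, and $\operatorname{per}(Z)$ for the number of edges of $\mathbb Z^2$ with exactly one end in $Z$.

**Problem 1 (MPTP).** For $1\le p\le\infty$, find $y\in\mathcal T$ minimizing
$$d_p(y):=\min\{\|\hat\mu-\mu\|_p:\ y\text{ minimizes }E(\cdot\,;\hat\mu)\}.$$

We call any such $y$ an *$L_p$ solution*. Allowing ties in the energy ensures that the minimum is attained.

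**The model.** Fix $b\in(0,1/2)$. The ground truth is a nonempty $X\in\mathcal T$ with $\operatorname{per}(X)\le L/b$, at distance at least $bL$ from $\mathbb Z^2\setminus V$. As in the first experiment of [5], the unary potentials are
$$\mu_i=1-2X_i+\sigma\xi_i,\qquad \xi_i\text{ independent standard normal}.$$
The margins $\nu_i:=(1-2X_i)\mu_i$ are then independent $\mathcal N(1,\sigma^2)$ variables. The error of $y$ is $\operatorname{err}(y)=|y\triangle X|$.

An event holds *with high probability* (w.h.p.) if its probability tends to one as $L\to\infty$, with all other parameters fixed. Implicit constants may depend on these parameters, but not on $L$ or $X$. Define
$$\kappa=\kappa(\eta):=\min_{t>1}\frac{(1+t+4\eta)^2}{4\ln t}.\tag{1}$$
For example, $\kappa(0)\approx3.24$, $\kappa(1/2)\approx8.17$ and $\kappa(1)\approx14.41$.

**Theorem 1 (Finite norms).** *For all $\eta\ge0$ and $\delta>0$ there is $\sigma_0=\sigma_0(\eta,\delta)>0$ such that the following holds for $0<\sigma\le\sigma_0$.*

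*(a) If $1\le p\le(\kappa-\delta)/\sigma^2$, then w.h.p. every $L_p$ solution has error $O(\sqrt n)$.*

*(b) If $(\kappa+\delta)/\sigma^2\le p<\infty$, then there is $c>0$ such that w.h.p. every $L_p$ solution has error at least $cn$.*

*Moreover, for every $\sigma>0$ and $\eta\ge0$, the conclusion of (b) holds for all sufficiently large finite $p$.*

For comparison, an unconstrained graph cut labels every pixel with $\mu_i<-4\eta$ as foreground. It therefore makes order $n$ errors for every $\sigma>0$.

**Theorem 2 (Maximum norm).** *Fix $\sigma>0$ and $\eta\ge0$, and let $B_\alpha=\sigma\sqrt{2\alpha\ln n}$. With high probability:*

*(a) $\min_{y\in\mathcal T}d_\infty(y)=(1+o(1))B_{1/5}$;*

*(b) for any fixed $\alpha\in(1/5,1)$,*
$$\min\{\operatorname{err}(y):\ y\in\mathcal T,\ d_\infty(y)\le B_\alpha\}=n^{1-\alpha/2+o(1)}.$$

Applying (b) with $\alpha$ slightly above $A^2/5$ gives the following.

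**Corollary 1.** *Let $1\le A<\sqrt5$. With high probability, every $y\in\mathcal T$ whose $d_\infty$ is within a factor $A$ of the optimum has error at least $n^{1-A^2/10-o(1)}$. In particular, every $L_\infty$ solution has error at least $n^{9/10-o(1)}$.*

We use three standard facts.

- **(F1)** A finite set is holefree if and only if none of its simple cycles encloses a pixel outside the set. The boundary of a connected holefree set is a single closed curve [13]. Hence the set $\partial X$ of pixels that are 8-adjacent to a pixel of the opposite true label is 8-connected. It has size $O(L)$.
- **(F2)** A given pixel lies in at most $11^k$ connected sets of size $k$, and in at most $22^k$ 8-connected sets of size $k$.
- **(F3)** If $K$ is finite and 8-connected, then the pixels that are 8-adjacent to $K$ and lie in the infinite component of $\mathbb Z^2\setminus K$ form a connected set [11, Lemma 2.23], [17, Theorem 4].

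### 2.1. Encoding perturbations by flows

In this section and the next, $p<\infty$. Write $x_+=\max(x,0)$ and $x_-=(-x)_+$. Let $\omega$ be the point mass at $0$ if $p=1$, and the measure $p(p-1)s^{p-2}\,ds$ on $(0,\infty)$ otherwise. Then $\int(x-s)_+\,d\omega(s)=x_+^p$.

Let $H$ be a set of edges, each with at least one end in $V$. A *flow* on $H$ assigns values $f_{ij}=-f_{ji}\in[-\eta,\eta]$ to its edges, and $\operatorname{div}f_i=\sum_jf_{ij}$. For $w\in\mathbb R^V$ and $Z\subseteq V$, put
$$g(Z)=-w(Z)-\eta\operatorname{per}_H(Z),\qquad \Phi(w,H)=\min_f\sum_{i\in V}(w_i+\operatorname{div}f_i)_-^p,$$
where $\operatorname{per}_H$ counts only edges of $H$.

**Lemma 1.** *Let $f$ minimize $\sum_{i\in V}(w_i+\operatorname{div}f_i)^2$, and let $u=w+\operatorname{div}f$. If $s\ge0$ and $K$ is a union of $H$-components of $\{u<-s\}$, then $g(K)=-u(K)$. Moreover,*
$$\Phi(w,H)=\sum_i(u_i)_-^p=\int\max_{Z\subseteq V}\big(g(Z)-s|Z|\big)\,d\omega(s).\tag{2}$$

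*Proof.* Let $\{i,j\}\in H$ with $i\in K$ and $j\notin K$. Either $u_i<u_j$, or $j\notin V$ and $u_i<0$. Increasing $f_{ij}$ would reduce the sum of squares, so $f_{ij}=\eta$. This gives $g(K)=-u(K)$.

Every flow $f'$ satisfies $\operatorname{div}f'(Z)\le\eta\operatorname{per}_H(Z)$. Hence
$$\sum_i(-w_i-\operatorname{div}f'_i-s)_+\ge g(Z)-s|Z|.$$
Equality holds for $f'=f$ and $Z=\{u<-s\}$. Integrating proves (2). ∎

For a labeling $y$, let $H_y$ be the set of edges of $V$ that $y$ does not cut. Let $\chi_i$ be the number of cut edges of $V$ at $i$, and put $w^y_i=(1-2y_i)\mu_i-\eta\chi_i$. Write $g_y$ and $\Phi_y$ for the quantities belonging to $(w^y,H_y)$.

**Lemma 2.** $d_p(y)^p=\Phi_y$.

*Proof.* If $Z\subseteq y$ or $Z\subseteq V\setminus y$, then flipping $Z$ lowers the energy by $g_y(Z)$. By submodularity, $y$ is a minimizer exactly when no such flip lowers the energy. Also $g_y(Z)=g_y(Z\cap y)+g_y(Z\setminus y)$.

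Thus, with $e_i=(1-2y_i)(\hat\mu_i-\mu_i)$, the labeling $y$ minimizes $E(\cdot\,;\hat\mu)$ exactly when $e(Z)\ge g_y(Z)$ for all $Z$. The choice $e=u_-$ satisfies this condition, because $-u(Z)\ge g_y(Z)$. Conversely, the condition implies $\sum_i(|e_i|-s)_+\ge g_y(Z)-s|Z|$ for all $Z$, and then (2) gives $\|e\|_p^p\ge\Phi_y$. ∎

We compare all labelings with one *reference problem*, in which $w=\nu$ and $H$ consists of all edges with an end in $V$. Its quantities are $\Phi_0$ and $g_0(Z)=-\nu(Z)-\eta\operatorname{per}(Z)$. From now on, $f$ and $u$ denote its flow and vector from Lemma 1.

For every labeling and every flow, the $i$-th term of the cost is at most $M_i:=(|\nu_i|+4\eta)^p$. Restricting $f$ to $H_X$ changes only terms on $\partial X$ and on the image border. By Chebyshev's inequality,
$$\Phi_X\le\Phi_0+O(L)\quad\text{w.h.p.}\tag{3}$$
Conversely, a flow on $H_y$ is also a reference flow, and $w_i^y\le\nu_i$ outside $y\triangle X$. Therefore
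$$\Phi_0\le\Phi_y+\sum_{i\in y\triangle X}M_i.\tag{4}$$

## 3. Finite Norms

### 3.1. Recovery below the threshold

Call a component of $\{u<0\}$ an *outlier*. For $\Gamma\subseteq V$, let $W(\Gamma)$ be the sum of $|u_i|^p$ over all pixels of all outliers that meet $\Gamma$. The next lemma weighs the gain from outliers against the cost of reaching them.

**Lemma 3.** *If $D=y\triangle X$ is nonempty, then*
$$\Phi_y\ge\Phi_0-W(D)+|D|\left(\frac{\nu(D)-\eta\operatorname{per}(X)}{|D|}\right)_+^p.$$

*Proof.* Let $U$ be the union of the outliers meeting $D$, and let $Z_s=\{u<-s\}\setminus U$. This set is disjoint from $D$ and is a union of components of $\{u<-s\}$. Hence $g_y(Z_s)\ge g_0(Z_s)=-u(Z_s)$.

On $D$ we have $-w_i^y\ge\nu_i$. An edge of $H_y$ with exactly one end in $D$ is cut by $X$. Hence $g_y(D)\ge\nu(D)-\eta\operatorname{per}(X)$.

The function $g_y$ is superadditive on disjoint sets. Testing $Z_s$ and $Z_s\cup D$ gives
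$$\max_Z\big(g_y(Z)-s|Z|\big)\ge\sum_{i\notin U}(-u_i-s)_++\big(\nu(D)-\eta\operatorname{per}(X)-s|D|\big)_+.$$
Now integrate and use (2). ∎

**Lemma 4.** *For each set $K$ in a family of subsets of $V$, let $A_K$ be an event depending only on $\nu|_K$. Suppose $\sum_{K\ni i}\Pr(A_K)\le Q$ for all $i$, where $0<Q\le1$. Then, with probability at least $1-1/L$, every 8-connected $\Gamma\subseteq V$ meets at most*
$$240\sqrt Q\,|\Gamma|+120+3\ln L$$
*pairwise disjoint sets $K$ for which $A_K$ occurs.*

*Proof.* Partition the plane into squares of side $\ell=\lceil Q^{-1/2}\rceil$. A walk around a spanning tree of $\Gamma$ has fewer than $2|\Gamma|$ pixels, and any $\ell$ consecutive ones meet at most four squares. So $\Gamma$ meets an 8-connected family of $r\le8|\Gamma|/\ell+4$ squares. There are at most $n\,22^r$ such families of size $r$.

Fix one family. The sum of $\Pr(A_K)$ over the sets $K$ meeting it is at most $r\ell^2Q\le4r$. Events on disjoint sets are independent, so the probability that $j$ of them occur is at most $(4r)^j/j!$. This is at most $e^{-j}$ when $j\ge30r$. Take $j=\lceil30r+3\ln L\rceil$ and sum over all families. ∎

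**Proof of Theorem 1(a).** We may assume $\delta<\kappa$. Choose $\theta\in(0,1/4)$ with
$$(\kappa-\delta)/\kappa\le(1-2\theta)(1-\theta)^2.$$
All smallness conditions on $\sigma$ below depend only on $\theta$ and $\eta$.

*Step 1: the gain from outliers.* Since $\operatorname{per}(Z)\ge4\sqrt{|Z|}$, the Gaussian tail bound gives, for nonempty $Z$ and $s\ge0$,
$$\Pr\big(g_0(Z)\ge s|Z|\big)\le\exp\left(-\frac{\big((1+s)\sqrt{|Z|}+4\eta\big)^2}{2\sigma^2}\right).\tag{5}$$
An outlier $K$ has *type* $(k,j)$ if $|K|=k$ and $j\theta<\max_K|u|\le(j+1)\theta$, where $j\ge0$ is an integer. By Lemma 1, it then satisfies the event
$$A_K^j:\quad g_0(K)\ge0,\ \text{ and }\ g_0(Z)\ge j\theta|Z|\ \text{ for some nonempty }Z\subseteq K.$$
This event depends only on $\nu|_K$. Put $h_j=(1+j\theta+4\eta)^2$. By (5),
$$\Pr(A_K^j)\le\min\big\{e^{-k/2\sigma^2},\ 2^ke^{-h_j/2\sigma^2}\big\}\le2^k\exp\left(-\frac{\theta k+(1-\theta)h_j}{2\sigma^2}\right).$$
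For small $\sigma$, Lemma 4 thus applies to the connected sets of size $k$, with
$$Q_{k,j}=\big(22e^{-\theta/2\sigma^2}\big)^k\,e^{-(1-\theta)h_j/2\sigma^2}.$$

By (F2) and (5), w.h.p. no outlier has more than $\ln L$ pixels. Also $\max|u|\le\max|\nu|+4\eta\le\ln L$ w.h.p. Only $O(\ln^2L)$ types remain, and an outlier of type $(k,j)$ contributes at most $k((j+1)\theta)^p$ to $W$. So w.h.p. every 8-connected $\Gamma$ satisfies
$$W(\Gamma)\le240\,|\Gamma|\sum_{k\ge1,\,j\ge0}k\,((j+1)\theta)^p\sqrt{Q_{k,j}}+o(L).$$

To bound the sum, put $t=(j+1)\theta/(1-\theta)$. Then $1+t+4\eta\le\sqrt{h_j}/(1-\theta)$. By (1) and the choice of $\theta$,
$$p\ln t\le(1-2\theta)h_j/4\sigma^2,$$
which also holds trivially if $t\le1$. The sum is therefore at most
$$(1-\theta)^p\ \sum_{k\ge1}k\big(22e^{-\theta/2\sigma^2}\big)^{k/2}\ \sum_{j\ge0}e^{-\theta h_j/4\sigma^2}.$$
Both series are independent of $p$ and tend to zero with $\sigma$. For small $\sigma$ we conclude that w.h.p.
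$$W(\Gamma)\le\tfrac14(1-\theta)^p|\Gamma|+o(L)\quad\text{for all 8-connected }\Gamma\subseteq V.\tag{6}$$

*Step 2: the cost of errors.* For small $\sigma$, w.h.p.
$$\nu(D)\ge(1-\theta/2)|D|\tag{7}$$
whenever $D\subseteq\Gamma$, the set $\Gamma$ is 8-connected, and $2|D|\ge|\Gamma|\ge L$. Indeed, the probability of an exception is at most $\sum_{m\ge L}n\,44^me^{-\theta^2m/16\sigma^2}$.

*Step 3: the topology.* Let $y\in\mathcal T$ and $D=y\triangle X$. Every 8-component of $X\setminus y$ meets $\partial X$, since otherwise it would be a hole of $y$. If $y$ meets $X$, then every component of $y\setminus X$ meets $\partial X$, because $y$ is connected. If $y$ is nonempty and misses $X$, an 8-path of at most $L$ pixels joins it to $\partial X$. In all cases, $D$ lies in an 8-connected set $\Gamma$ with $|\Gamma|\le|D|+O(L)$.

Suppose $|D|\ge CL$ for a sufficiently large constant $C$. Then $L\le|\Gamma|\le2|D|$ and $\eta\operatorname{per}(X)\le\theta|D|/2$. Lemma 3 together with (6) and (7) gives
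$$\Phi_y\ge\Phi_0+\tfrac12(1-\theta)^p|D|-o(L).$$
An $L_p$ solution has $\Phi_y\le\Phi_X$, so (3) forces $|D|=O(L)$. ∎

### 3.2. Failure above the threshold

We construct a labeling that is much cheaper than the ground truth. It attaches a thick tree to $X$, which collects deep outliers and avoids all other noise.

**Lemma 5.** *Let $R\ge1$ be an integer, $\tau>0$, and $t>a:=1+\tau+4\eta/R$. Put $\rho=\Pr(\nu_i\le-t-4\eta)$. Suppose that*
$$9R^2\Pr(|\nu_i-1|>\tau)\le\tfrac1{500},\qquad (t/a)^p\ge1600R^2\rho^{-1/2}.\tag{8}$$
*Then the conclusion of Theorem 1(b) holds.*

*Proof.* Divide the image into *blocks* of $R\times R$ pixels, and group them into *tiles* of $3\times3$ blocks, ignoring incomplete tiles. Designate one pixel in the middle block of each tile.

A tile is *marked* if its designated pixel has $\nu_i\le-t-4\eta$. It is *closed* if it contains a pixel with $|\nu_i-1|>\tau$, not counting the designated pixel of a marked tile. Otherwise it is *open*. Given the marks, tiles are closed independently, each with probability at most $q=1/500$.

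*Step 1: a short network through many marks.* Let $\ell=\lceil\rho^{-1/2}\rceil$, and call an $\ell\times\ell$ array of tiles a *cell*. Place an $N\times N$ array of cells to the right of $X$, with $N$ of order $L$. Keep it at a distance of order $L$ from the border and from the columns that $X$ occupies.

Each cell contains a mark with probability at least $1-1/e$. So w.h.p. at least $N^2/2$ cells do, and we choose one mark in each of them. Let $G$ consist of the left column and the bottom row of tiles of every cell, together with a horizontal segment from each chosen mark to the left column of its cell. Then $G$ is connected and $|G|\le3\ell N^2$. From now on we condition on the marks.

*Step 2: avoiding closed tiles.* A *cluster* is an 8-component of closed tiles. It *traps* a tile that is not in the infinite component of its complement. By (F2), w.h.p. no cluster has more than $\ln L$ tiles, so we count only clusters up to that size.

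A cluster of size $k$ that traps a tile $x$ contains one of the first $k$ tiles on the ray from $x$ to the right. Thus the probability that $x$ is trapped, and the expected size of the cluster containing $x$, are both at most $\sum_kk(22q)^k<1/4$. These variables are bounded by $\ln L$ and depend only on tiles within distance $\ln L+1$ of $x$. By Chebyshev's inequality, w.h.p. at least $N^2/4$ chosen marks are not trapped, and the clusters meeting $G$ have at most $\ell N^2$ tiles in total.

Join two untrapped marks by a path in $G$. If the path meets a cluster $K$, then the tile before its first visit and the tile after its last visit both lie in the set described in (F3). That set is connected and consists of open tiles, so we can reroute through it. Repeating this removes all closed tiles from the path.

Hence there is a connected set $\mathcal U$ of at most $3\ell N^2+8\ell N^2=11\ell N^2$ open tiles that contains at least $N^2/4$ marked ones.

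*Step 3: the labeling.* Take a spanning tree of $\mathcal U$. Let $T$ consist of the middle blocks of its tiles and, for each tree edge, the two blocks between the corresponding middle blocks. This thickened tree is connected and holefree.

Join a rightmost pixel of $X$ to a leftmost pixel of $T$ by a path $P$ that runs right, then vertically, then right again, through the empty columns between them. Every simple cycle of $y=X\cup P\cup T$ lies in $X$ or in $T$. So $y\in\mathcal T$ by (F1).

*Step 4: the cost.* We first define a flow for $X\cup T$. Keep the reference flow $f$ on all uncut edges, except those inside a block of a tile in $\mathcal U$.

Consider such a block. Each edge leaving it contributes a number in $[-\eta,\eta]$ to the term of its inner endpoint. The contribution is $-\eta$ if the edge is cut, and $f_{ij}$ otherwise. If the contributions at the left and right ends of a row are $x$ and $x'$, let the rightward flow along that row interpolate linearly from $-x$ to $x'$. Each pixel in the row then receives $(x+x')/R$. Do the same for the columns.

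The resulting flow is feasible, and the term of each pixel in the block becomes $((1-2y_i)\mu_i+r_i)_-^p$ with $|r_i|\le4\eta/R$, where the label is that of $X\cup T$. At the designated pixel of a marked tile this term is zero, because that pixel lies in $T$. Its reference term was at least $t^p$, since $u_i\le\nu_i+4\eta\le-t$. At every other pixel of these blocks the new term is at most $a^p$.

Both ends of every edge cut by $T$ lie in tiles of $\mathcal U$. Outside these tiles, terms therefore change only on $\partial X$ and on the border. Adding $P$ changes another $O(L)$ terms. As $\max M_i\le(\ln L)^p$ w.h.p., we obtain
$$\Phi_y\le\Phi_0-\tfrac14t^pN^2+99R^2\ell\,a^pN^2+o(n).$$
By (8) and $\ell\le2\rho^{-1/2}$, this is at most $\Phi_0-\gamma n$ for a constant $\gamma>0$.

Finally, let $\hat y$ be any $L_p$ solution. By (4) and the Cauchy–Schwarz inequality, w.h.p.
$$\gamma n\le\sum_{i\in\hat y\triangle X}M_i\le\Big(\operatorname{err}(\hat y)\sum_{i\in V}M_i^2\Big)^{1/2}=O\Big(\sqrt{n\operatorname{err}(\hat y)}\Big).$$
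Thus $\operatorname{err}(\hat y)\ge cn$. ∎

**Proof of the rest of Theorem 1.** Let $t$ attain the minimum in (1). Choose $\tau>0$ so small that
$$(\kappa+\delta)\ln\frac{t}{1+2\tau}>\frac{(1+t+4\eta)^2}{4},$$
and choose $R\ge4\eta/\tau$. Then $a\le1+2\tau<t$.

As $\sigma\to0$, the probability in the first condition of (8) tends to zero, and $\sigma^2\ln\rho^{-1/2}\to(1+t+4\eta)^2/4$. So for small $\sigma$, both conditions hold for every $p\ge(\kappa+\delta)/\sigma^2$. This proves (b).

For arbitrary $\sigma$, take $R=1$, take $\tau$ large enough for the first condition, and set $t=2a$. The second condition holds for all large $p$. ∎

**Intuition.** After smoothing, outliers of depth $t$ have density about $\rho=e^{-(1+t+4\eta)^2/2\sigma^2}$, so they lie about $\rho^{-1/2}$ apart. Deleting one costs $t^p$. Connecting it costs roughly one per unit of length, since a wide path makes the smoothness term negligible on the exponential scale. The tree pays off when $t^p>\rho^{-1/2}$ for some $t$, which is the condition $p>\kappa/\sigma^2$.

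## 4. The Maximum Norm

Call a pixel with $|\mu_i|>h$ an *$h$-pin*. It is a foreground pin if $\mu_i<0$, and a background pin otherwise. A labeling *obeys* a pin if it gives the pin that label.

- If $d_\infty(y)\le\varepsilon$, then $y$ obeys all $(\varepsilon+4\eta)$-pins. Otherwise, flipping one pixel would lower the perturbed energy.
- If $y$ obeys all $h$-pins, then $d_\infty(y)\le h+4\eta$. To see this, take $\hat\mu_i=\min(\mu_i,-4\eta)$ on $y$ and $\hat\mu_i=\max(\mu_i,4\eta)$ elsewhere.

For $h=B_\alpha\pm4\eta$, each pixel is a pin of a given kind with probability $n^{-\alpha+o(1)}$, independently of the other pixels.

### 4.1. Lower bounds

Take $h=B_\alpha+4\eta$.

Suppose first that $\alpha<1/5$. A foreground pin whose four neighbors are background pins occurs at a given interior location with probability $n^{-5\alpha+o(1)}$. So w.h.p. two disjoint copies of this pattern occur, and no labeling in $\mathcal T$ obeys both. Thus $\min_{\mathcal T}d_\infty>B_\alpha$, which is the lower bound in Theorem 2(a).

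Now let $1/5<\alpha<1$ and $\ell=\lceil n^{\alpha/2+\gamma}\rceil$, for a small $\gamma>0$. The set $V\setminus X$ contains order $n/\ell^2$ disjoint squares of side $3\ell$. With high probability, the central $\ell\times\ell$ part of each square contains a foreground pin. A connected labeling that obeys these pins must leave each square from its center, and so has at least $\ell$ pixels in it. Its error is at least of order $n/\ell$. Letting $\gamma\to0$ gives the lower bound in Theorem 2(b).

### 4.2. A matching construction

Let $1/5<\alpha<1$ and $h=B_\alpha-4\eta$. We construct $y\in\mathcal T$ that obeys all $h$-pins and has error at most $n^{1-\alpha/2+o(1)}$. This gives both remaining upper bounds of Theorem 2.

By first moments, the following hold w.h.p.:

- the number $m$ of pins is at most $n^{1-\alpha+o(1)}$;
- no square of side $300$ contains five pins, since $5\alpha>1$;
- no such square meeting the border contains three pins, since $3\alpha>1/2$.

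**Windows.** For each pin, take the smallest rectangle with odd corner coordinates that contains all points within distance $4$ of the pin. While two rectangles are within distance $20$, replace them by their bounding rectangle.

A rectangle formed from $j$ pins has sides at most $30j$. The first one formed from more than four pins would be formed from at most eight, which is excluded. So each final rectangle contains at most four pins, and at most two if it meets the border. Its intersection with $V$ is a *window*.

**Skeleton.** Call the pixels with two odd coordinates *nodes*. They form a coarse grid with edges of length two. Every other pixel is the midpoint of a coarse edge or the center of a coarse square. The *ring* of a window consists of the nodes of $V$ at distance two from its rectangle. It is a cycle or a path in the coarse grid.

Choose a connected set $S_0$ of $O(L\sqrt{m+1})$ nodes that contains the bottom row of nodes, contains all nodes within distance $4$ of $\partial X$, and meets every ring. For this, the nodes near $\partial X$ form a connected set of size $O(L)$. Join this set and each ring by a shortest segment to a comb of about $\sqrt{m+1}$ evenly spaced rows.

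Let $S$ be obtained from $S_0$ by adding all rings and deleting all window nodes. It is still connected, since a path can enter and leave a window only through its ring. The *skeleton* consists of the nodes and edge midpoints of a spanning tree of $S$.

**Inside a window.** Leave a window without foreground pins empty. In any other window, choose a node $v$ that is adjacent in the coarse grid to a ring node. Add the midpoint between them as a *link*. The node $v$ is not a pin.

The window minus its background pins is connected. Indeed, either there are at most three such pins, all away from the sides of the window, or there is at most one. Choose an inclusion-minimal connected subset $Y$ of this set that contains $v$ and all foreground pins. Call these at most five pixels *terminals*.

We claim that $Y$ is holefree. By minimality, every pixel on a simple cycle of $Y$ is a terminal or separates a terminal from the rest of the cycle. Different pixels of the cycle give different terminals. The cycle thus has at most five pixels. It is therefore a $2\times2$ square and encloses nothing, so (F1) proves the claim.

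**Inside the object.** Let $O$ be the set of nodes of $X$ that lie neither in $S$ nor in a window. For each coarse component $K$ of $O$, define its *body* to consist of its nodes, the midpoints with both ends in $K$, and the centers with all four corners in $K$.

Nodes of $O$ are more than $4$ away from $\partial X$, so each body lies in $X$. Every coarse neighbor of $K$ outside $K$ lies in $S$. Attach the body to the skeleton by one such midpoint, again called a link.

Each body is holefree. To see this, consider a simple coarse cycle in $K$. All nodes inside it belong to $X$, by (F1). None belongs to $S$, because $S$ is connected, avoids the cycle, and contains a node outside $X$. None belongs to a window, because part of its ring would then be inside too. So all these nodes belong to $K$, and $K$ is holefree in the coarse grid. The complement of the body is the union of the $3\times3$ pixel squares centered at the points of the infinite coarse grid outside $K$. It is therefore 8-connected.

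**The result.** Let $y$ be the union of the skeleton, the sets $Y$, the bodies and the links. It is connected and obeys all pins. Different parts are adjacent only through their links, so every simple cycle lies in one set $Y$ or in one body. Thus $y\in\mathcal T$.

Every mislabeled pixel is within distance one of a node that lies in $S$ or in a window. Hence
$$\operatorname{err}(y)=O\big(L\sqrt{m+1}\big)\le n^{1-\alpha/2+o(1)}.$$
This completes the proof of Theorem 2. ∎

## 5. Extensions and Outlook

The results show that the failure observed in [5] is a property of the MPTP objective itself. On large enough images it appears at every positive noise level, and no fixed smoothing weight removes it. Smoothing does enlarge the range of useful norms, through $\kappa(\eta)$. By Corollary 1, no rule for choosing among the many $L_\infty$ solutions can match the accuracy that $L_1$ achieves under weak noise.

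The scope of these statements is limited in several ways. Theorem 1 locates the threshold only to leading order as $\sigma\to0$. The images on which failure appears may be very large, since the outliers in Lemma 5 are exponentially rare in $1/\sigma^2$. Theorem 2 shows that nearly optimal solutions attain the exponent $9/10$, but not that an exactly optimal one does. The TopoCut iteration for $\eta>0$ is covered only insofar as its perturbation stays within one of the budgets $B_\alpha$.

Two questions seem the most useful next steps. The first is whether there is a single critical $p$ at each fixed noise level. The second is how the threshold changes under correlated noise, where TopoCut performed well in the experiments of [5].
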